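# Lossless rounding from polynomially many independent roundings: a characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent randomized rounding ignores constraints. For one cardinality constraint this can be remedied, at a constant-factor loss, by repeating the rounding until it is feasible. Under several constraints the same remedy can take exponentially many attempts and lose an exponential factor. We determine what can be achieved by any algorithm that sees a fractional solution only through its independent roundings.

To each polytope $P\subseteq[0,1]^n$ we attach a number $\kappa(P)$. It is finite exactly when $P$ is the intersection of the cube with an affine subspace, and it equals 1 if $P$ is also integral. When $\kappa(P)$ is finite, we show how to output a vertex whose expectation is exactly the unknown fractional point, using an expected number of roundings polynomial in $n$ and $\kappa(P)$. The bound holds at every point of $P$, boundary included. Conversely, any algorithm with a finite approximation ratio for all affine costs that are nonnegative on $P$ needs $\kappa(P)/n$ roundings in expectation at some point. In particular, every totally unimodular system of equations with integer right-hand side has a combinatorial Bernoulli factory that runs in expected polynomial time. The degree of our polynomial is large.

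**Keywords** Randomized rounding · Bernoulli factories · Exact sampling · Diversification

## 1 Introduction

Many selection problems are solved in two steps. A relaxation is optimized over a polytope $P\subseteq[0,1]^n$, and the fractional solution $z$ is then converted into a vertex of $P$. The simplest conversion is *independent rounding*, which selects each item $i$ with probability $z_i$. It preserves every linear cost in expectation and needs no coordination between items, but its outcome is usually infeasible.

*Rounding under linear constraints.* In their work on minimum-similarity diversification, Ordozgoiti et al. (2022) asked whether independent rounding can give provable guarantees under the constraint $\sum_i x_i=k$. They showed that it suffices to keep the first feasible outcome. This takes $O(\sqrt k)$ attempts in expectation and loses a factor of at most $1.73$ on their quadratic objective. Applications often impose several constraints at once, and then both conclusions fail.

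**Example 1** There are three bundles of $r$ items each, and one single item. A feasible selection is one whole bundle, or the single item alone. Give the single item probability $2^{-r}$, and every other item probability $(1-2^{-r})/3$. A rounding is feasible with probability at most $4\cdot2^{-r}$. The probability of a selection is proportional to the product of the odds $z_i/(1-z_i)$ of its items. This product is below $2^{-r}$ for a bundle and above $2^{-r}$ for the single item. Conditioning on feasibility therefore raises the probability of the single item from $2^{-r}$ to more than $1/4$.

An algorithm need not discard its infeasible roundings, however. This leads to the general form of the question: *for which constraints can polynomially many independent roundings be turned into a feasible solution with a provable guarantee?*

We answer it for all polytopes, for guarantees that cover every affine cost nonnegative on the polytope. Whenever some finite ratio is attainable from polynomially many roundings, so is ratio 1.

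Two difficulties arise. Projecting the empirical frequencies onto $P$ introduces bias, and the projection must be made exactly unbiased without leaving $P$. Moreover, $z$ may have coordinates at many different scales. An exact algorithm cannot ignore the smallest ones, yet a fast algorithm can seldom wait to observe them.

*Applications.* If $z$ is known explicitly, it can simply be decomposed into vertices. Our result matters when $z$ is the mean of a procedure that we can run but cannot analyze, such as a randomized recommender that meets its quotas on average. For totally unimodular quotas, we turn any such procedure into one that meets them on every run, without changing the probability of any item.

**Contributions**

- For every intersection $P$ of the cube with an affine subspace, we give a lossless scheme that uses $\mathrm{poly}(n,\kappa(P))$ independent roundings in expectation, uniformly over $P$. Given rational equations and a bound $\kappa\ge\kappa(P)$, its expected time is polynomial in $\kappa$ and the input length.
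- We prove a lower bound of $\kappa(P)/n$. Together, the two bounds characterize the polytopes with schemes of polynomial cost.
- We develop two tools: an exactly unbiased estimator confined to a polyhedral cone, and a way to round it before all of its data have been observed.

Section 2 reviews earlier work. Section 3 states the problem and the lower bound. Section 4 contains the algorithm and its analysis, Sect. 5 gives applications, and Sect. 6 concludes.

## 2 Related work

*Randomized rounding.* The technique is due to Raghavan and Thompson (1987). Dependent schemes enforce cardinality and degree constraints while preserving marginals (Srinivasan 2001; Doerr 2005; Gandhi et al. 2006). They compute with the entries of $z$. The scheme of Ordozgoiti et al. (2022) needs only coin flips.

*Bernoulli factories.* The exact simulation of new coins from coins of unknown bias was studied by Keane and O'Brien (1994) and Nacu and Peres (2005), and applied to mechanism design by Dughmi et al. (2017). Our lossless schemes are the *strong combinatorial Bernoulli factories* of Niazadeh et al. (2021). Those authors proved that factories for coins of bias in $(0,1)$ exist precisely for intersections of the cube with an affine subspace. For a cardinality constraint they recovered the method of Sampford (1967). Paes Leme and Schneider (2022) extended existence to the boundary, and Niazadeh et al. (2022) gave explicit factories for flows.

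These constructions do not give a general polynomial bound. For instance, at the uniform $d\times d$ doubly stochastic matrix, one attempt of the matching factory of Niazadeh et al. (2021) succeeds with probability $d^{-(2d-1)}$. The same paper shows that factories valid on the boundary cannot in general have exponential tails, which is why we bound expectations.

The closest work is that of Paes Leme and Niazadeh (2026). They obtain polynomially many coin flips and polynomial time when a point deep inside $P$ is given and $z$ is promised to be far from the boundary. Under that promise they also treat polytopes for which no factory exists on the whole domain. We make no promise about $z$, and our bound does not depend on it.

*Tools.* We use inverse binomial sampling (Haldane 1945) and a discrete Stein identity (Hudson 1978). Our triangular projection is inspired by layered least squares (Vavasis and Ye 1996; Dadush et al. 2020), and its norm estimate is an error bound in the style of Hoffman (1952). We interpolate with a common threshold, as in the extension of Lovász (1983). Deciding a random event from partial information about its probability is a classical idea (Devroye 1986; Łatuszyński et al. 2011).

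## 3 Problem statement

*Notation.* We write $[m]=\{1,\dots,m\}$. The vector $g^H$ agrees with $g$ on the set $H$ and is zero elsewhere, and $\mathbf 1_e$ is the $e$-th unit vector. All polytopes have dimension at least one.

*Note.* Theorem 1, Lemma 1 and the running-time bound are proved in the appendix.

A *sample* of $z\in[0,1]^n$ is a vector in $\{0,1\}^n$ with independent entries of means $z_1,\dots,z_n$. A *scheme* for a polytope $P\subseteq[0,1]^n$ is a randomized algorithm that knows $P$ and reads independent samples of an unknown $z\in P$. For every such $z$ it must halt almost surely with a point $x\in P$. Its *cost* is the supremum over $z\in P$ of the expected number of samples read.

A scheme is *lossless* if $x$ is a vertex and $\mathbb E[x]=z$ for every $z\in P$. It has *finite ratio* if there is an $\alpha$ such that $\mathbb E[\varphi(x)]\le\alpha\varphi(z)$ for every $z\in P$ and every affine $\varphi$ that is nonnegative on $P$.

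**Problem 1** Given $P$, find a lossless scheme of small cost.

Call the functions $x_i$ and $1-x_i$ *literals*. On $P$, the literals that vanish on a given facet are nonnegative multiples of a single function.

**Definition 1** For a facet $F$, let $\sigma_F$ be a literal that vanishes on $F$ and is largest on $P$ among such literals. Put $\sigma_F=0$ if there is none. The *resolution* of $P$ is

$$\kappa(P)=\max\{1/\sigma_F(v):\ F\text{ a facet},\ v\text{ a vertex outside }F\}\in[1,\infty].$$

The resolution is finite exactly when every facet is cut out by a literal, that is, when $P=\{x\in[0,1]^n:Ax=b\}$ for some $A,b$. We call such a polytope a *slice*. Integral slices have resolution 1. The hexagon $\{x\in[0,1]^3:x_1+x_2+x_3=1+\epsilon\}$ has resolution $1/\epsilon$ for $0<\epsilon\le1/2$.

The following bound is a quantitative form of the indistinguishability argument of Niazadeh et al. (2021).

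**Theorem 1** *If $P$ has a scheme of finite ratio, then $P$ is a slice, and the scheme has cost at least $\kappa(P)/n$.*

## 4 Estimation, rounding and analysis

Fix a slice $P$ with $m$ facets, so that $2\le m\le2n$, and an integer $\kappa\ge\kappa(P)$. Put

$$K=8m^4\kappa^2,\qquad Q=4K^3,\qquad B=K^7,\qquad N=K^8.$$

*Slack coordinates.* We identify $x\in P$ with $(\sigma_F(x))_F\in[0,1]^m$. Let $V$ be the set of vertices in these coordinates, and let $L$ be its linear span. The cone over $P\times\{1\}$ is pointed, and its facets are the cones over the facets of $P$. Hence the identification is affine and injective, and:

- the cone $\mathcal C=L\cap\mathbb R_+^m$ is generated by $V$;
- some linear functional $\chi$ equals 1 on $P$;
- all nonzero entries of vertices lie in $[1/\kappa,1]$, and each coordinate is positive at some vertex.

Two samples, one for the literals $x_i$ and one for the literals $1-x_i$, give independent flips of $m$ coins with biases $z_e$, $e\in[m]$. We call this a *round*.

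*Outline of the analysis.*

- Section 4.1 constructs linear maps that send approximate coin biases into $\mathcal C$.
- Section 4.2 uses them to obtain an exactly unbiased estimator with values in $\mathcal C$.
- Section 4.3 rounds this estimator without waiting for all its data.
- Section 4.4 derives the guarantees.

### 4.1 Mapping approximate solutions into the cone

Call $H\subseteq[m]$ *closed* if it is the support of a vector in $\mathcal C$. Equivalently, it is a possibly empty union of supports of vertices. Let $L_H$ consist of the vectors of $L$ supported in $H$.

**Definition 2** A *profile* is a vector $g\in\mathbb R_+^m$ whose support $S$ is closed. The *level* of coordinate $e$, and the *scale* of $g$ at $\beta>0$, are

$$\ell_e=\max_{v\in V:\,v_e>0}\ \min_{f:\,v_f>0}g_f,\qquad s_g(\beta)=\max_{e\in S}\ g_e\min\{1,\beta/\ell_e\}.$$

We set $s_g=0$ when $g=0$.

We have $\ell_e\le g_e$, and $\ell_e>0$ exactly on $S$. The set $\{e:\ell_e\ge\beta\}$ is the largest closed subset of $\{e:g_e\ge\beta\}$. If $\beta_1>\dots>\beta_\nu$ are the distinct positive levels, we obtain a chain of closed sets

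$$\emptyset=H_0\subset H_1\subset\dots\subset H_\nu=S,\qquad H_i=\{e:\ell_e\ge\beta_i\}.\tag{1}$$

For a point of $\mathcal C$, entries and levels agree up to a polynomial factor. An estimate may be far less consistent, and the scale accounts for this.

**Lemma 1** *To every profile $g$, with support $S$, one can assign an $m\times m$ matrix $\Phi_g$ with the following properties.*

*(a) It maps $\mathbb R^m$ into $L_S$, fixes every vector of $L_S$, and has absolute row sums at most $K^2$.*

*(b) For $f\in S$, $\ \sum_e|(\Phi_g)_{fe}|\,g_e\le K^2s_g(\ell_f)$.*

*(c) If $|y_e-g_e|\le g_e/Q$ for all $e$, then $(\Phi_gy)_f\ge s_g(\ell_f)/(2K)$ for $f\in S$.*

*(d) Let $H\subseteq S$ be closed, and let all coordinates outside $H$ have level at most $\beta$, where $\beta>0$. Then, for every $f$,*

$$\sum_e|(\Phi_g-\Phi_{g^H})_{fe}|\,g_e\le K^5s_g(\beta).$$

### 4.2 Obtaining a feasible unbiased estimate

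Coin $e$ *finishes* when it shows its $(N+1)$-st head. Let $t_e+1$ be the round in which this happens, and put $y_e=N/t_e$. If $z_e=0$, then $t_e=\infty$ and $y_e=0$. Almost surely $y$ has the same support as $z$. It is then a *record*, meaning a profile whose nonzero entries have the form $N/t_e$ with integers $t_e\ge N$.

**Lemma 2** *If $z_e>0$ and $\psi$ is bounded, then*

$$\mathbb E[\psi(t_e)-(1-y_e)\psi(t_e-1)]=z_e\,\mathbb E[\psi(t_e)],$$

*where the second term is zero when $t_e=N$. In particular, $\mathbb E[y_e]=z_e$.*

**Proof** We have $\mathbb P[t_e=j]=\binom jN z_e^{N+1}(1-z_e)^{j-N}$. Hence $(1-N/j)\,\mathbb P[t_e=j]=(1-z_e)\,\mathbb P[t_e=j-1]$ for $j>N$. Multiply by $\psi(j-1)$ and sum. □

The vector $\Phi_yy$ lies in $\mathcal C$, but it may be biased because the matrix depends on the data. Lemma 2 removes the bias by a finite difference. To keep that difference below the margin in Lemma 1(c), we first smooth the matrices.

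Consider the grid $\{2^{-j}(1+i/Q):j\ge1,\ 0\le i\le Q\}$. Let $\phi$ be the increasing function on $(0,1]$ that maps consecutive grid points to consecutive integers, is linear between them, and has $\phi(1)=0$. Its slope at $a$ is at most $2Q/a$. For $\theta\in[0,1)$, put $[a]_\theta=\phi^{-1}(\lfloor\phi(a)+\theta\rfloor)$ and $[0]_\theta=0$. Then $|a-[a]_\theta|\le[a]_\theta/Q$. We apply this operation to vectors entrywise.

For a record $y$ with support $S$, let $y^{[e]}$ be the record with $t_e$ replaced by $t_e-1$. Define

$$\bar\Phi(y)=\int_0^1\Phi_{[y]_\theta}\,d\theta,\qquad u(y)=\bar\Phi(y)\,y+\sum_{e\in S}(1-y_e)\big(\bar\Phi(y)-\bar\Phi(y^{[e]})\big)\mathbf 1_e,\tag{2}$$

omitting terms with $y_e=1$. Note that $u(0)=0$.

**Theorem 2** *The function $u$ has the following properties.*

*(i) For every $z\in P$, the observed record satisfies $\mathbb E[u(y)]=z$.*

*(ii) For every record, $u(y)\in\mathcal C$.*

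*(iii) For every record and every $\beta>0$, the set $H=\{e:\ell_e>\beta\}$ satisfies $\|u(y)-u(y^H)\|_\infty\le K^6s_y(\beta)$.*

**Proof** (i) Rewrite (2) as

$$u(y)=\sum_{e\in S}\big(\bar\Phi(y)-(1-y_e)\bar\Phi(y^{[e]})\big)\mathbf 1_e.$$

The $t_e$ are independent and $\bar\Phi$ is bounded. Apply Lemma 2 to the $e$-th summand, conditioning on the other coordinates. This gives $\mathbb E[u(y)]=\mathbb E[\bar\Phi(y)z]$, which equals $z$ because $z\in L_S$.

For the other two parts we use two facts. First, $y^{[e]}_e-y_e\le2y_e^2/N$. Hence the set of $\theta$ with $[y]_\theta\ne[y^{[e]}]_\theta$ has measure at most

$$\phi(y^{[e]}_e)-\phi(y_e)\le 4Qy_e/N\le y_e/m.\tag{3}$$

Second, every profile $g$ occurring in (2) is within a factor 2 of $y$ entrywise. Its levels are therefore within a factor 2 of those of $y$.

(ii) By Lemma 1(a), $u(y)\in L_S$. Fix $f\in S$ and put $w=s_y(\ell_f)$. The corresponding quantity for each $g$ lies in $[w/8,8w]$. By Lemma 1(c), the first term of (2) has $f$-th entry at least $w/(16K)$.

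By Lemma 1(b), $|(\Phi_g)_{fe}|\le16K^2w/y_e$. By (3), the $f$-th entry of the second term has absolute value at most

$$m\cdot\frac{4Q}{N}\cdot32K^2w=\frac{512\,m\,w}{K^3}\le\frac{w}{16K},$$

since $K^2\ge64m^8\ge8192m$. Thus $u(y)_f\ge0$.

(iii) Put $s=s_y(\beta)$. In each profile $g$, the coordinates outside $H$ have level at most $2\beta$, and $s_g(2\beta)\le8s$. Lemma 1(d) gives

$$\sum_e|(\Phi_g-\Phi_{g^H})_{fe}|\,y_e\le16K^5s.\tag{4}$$

Also $y_e\le s$ outside $H$. The first terms of $u(y)$ and $u(y^H)$ thus differ entrywise by at most $(16K^5+K^2)s$.

For $e\in H$, the $e$-th summands in (2) differ by at most $32K^5s/m$, by (3) and (4). For $e\in S\setminus H$, the summand occurs only in $u(y)$. Its entries have absolute value at most $2K^2s/m$, by (3) and Lemma 1(a). The total is at most $(48K^5+3K^2)s\le K^6s$. □

### 4.3 Rounding an estimate that is not yet known

Computing $u(y)$ requires every coin of positive bias to finish. This can take arbitrarily long, and we can never tell that it has happened. We now sample from a decomposition of $u(y)$ without computing it.

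Throughout this subsection we condition on $t=(t_e)_e$, and levels refer to $y$. Put

$$\Lambda=\max_{e\in S}y_e/\ell_e\ \ge1.$$

*Stages.* Consider the chain (1), and let $T_i=N/\beta_i$. In round $T_i+1$, the largest closed set of finished coins grows from $H_{i-1}$ to $H_i$. We call this *stage $i$*. From then on the algorithm knows $u_i=u(y^{H_i})$ and the levels on $H_i$.

Choose $f_i\in H_i$ with $y_{f_i}=\beta_i$, and $e_i\in H_i$ maximizing $y_e/\ell_e$, breaking ties by index. The coordinates $f_i$ are distinct, and stage $i$ occurs when $f_i$ finishes. The records $y$ and $y^{H_i}$ have the same levels on $H_i$. Theorem 2(iii), applied to $y^{H_i}$ with $\beta=\beta_i$, gives

$$\|u_i-u_{i-1}\|_\infty\le K^6s_i,\qquad\text{where}\quad s_i=y_{f_i}y_{e_i}/\ell_{e_i}\le1.\tag{5}$$

**Lemma 3** *One can deterministically maintain a list of vertices with nonnegative weights whose weighted sum after stage $i$ is $u_i$. Stage $i$ only lowers existing weights and appends at most $m$ entries. Each decrease and each new weight is at most $Bs_i$.*

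**Proof** Let $\Delta=\|u_i-u_{i-1}\|_\infty$. For each coordinate $e$ in turn, go through the entries with $v_e>0$ in order. Remove total weight $\kappa\Delta$ from them, or all their weight if less remains.

The resulting weighted sum $x$ satisfies $x_e\le\max\{0,(u_{i-1})_e-\Delta\}\le(u_i)_e$. Hence $u_i-x\in\mathcal C$. At most $m\kappa\Delta$ weight was removed, so the entries of $u_i-x$ are at most $2m\kappa\Delta$.

By Carathéodory's theorem, $u_i-x$ is a nonnegative combination of at most $m$ vertices. Append them. Each has an entry at least $1/\kappa$, so its weight is at most $2m\kappa^2\Delta\le K\Delta$. The bounds follow from (5). □

It remains to accept a list entry with probability proportional to its *final* weight. The positions of early heads will tell us when a distant stage is worth waiting for.

*Probes.* For each coin $e$, choose $I_e$ uniformly from $[N]$, and let $\xi_e$ be the round of its $I_e$-th head. Given $t$, the first $N$ heads of a coin $e\in S$ occupy a uniformly random $N$-subset of $[t_e]$. So $\xi_e$ is uniform on $[t_e]$, independently across coins. Outside $S$ we have $\xi_e=\infty$.

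To *advance* to a round means to draw all rounds up to it that have not yet been drawn. For a positive integer $R$, the procedure PROBE$(e,R)$ works as follows.

- If $e$ has finished, succeed with probability $\min\{1,R/t_e\}$, using fresh randomness.
- Otherwise, advance to round $R$ and succeed if $\xi_e\le R$. On success, advance until $e$ finishes.

In our algorithm a failed probe is never followed by another probe of the same sequence of rounds. A successful probe leaves its coin finished. Thus each $\xi_e$ is consulted at most once, and everything else the algorithm reads is a function of $t$.

Consequently, given $t$ and all earlier decisions, a probe succeeds with probability exactly $\min\{1,R/t_e\}$. It draws at most $3R$ rounds in expectation: at most $R$ at first, and at most $t_e+1\le2t_e$ more on success.

**Lemma 4** *Let $R$ be a positive integer. Let $q_i$ be numbers that can be computed once stage $i$ has occurred and that satisfy $0\le q_i\le\min\{1,Rs_i/N\}$. There is a procedure TEST$(R,q)$ that, given $t$, succeeds with probability exactly $m^{-2}\sum_iq_i$ and draws at most $13R\Lambda$ rounds in expectation.*

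**Proof** Choose $(e,f)$ uniformly from $[m]^2$. Perform the following steps, failing as soon as a probe fails.

1. Run PROBE$(e,R)$. Put $\rho=R/t_e$ and $p_1=\min\{1,\rho\}$.
2. Advance until $e$ enters the chain, which happens in round $N/\ell_e+1$. Put $R'=\lceil(N/\ell_e)\max\{1,\rho\}\rceil$.
3. Run PROBE$(f,R')$. Put $p_2=\min\{1,R'/t_f\}$.
4. If $(e,f)=(e_i,f_i)$ for some $i$, succeed with probability $q_i/(p_1p_2)$. Otherwise fail.

In step 4 the coin $f$ has finished, so the relevant stage has occurred if it exists. In that case put $\gamma=y_f/\ell_e\le1$. Then $Rs_i/N=\rho\gamma$, and

$$p_1p_2\ge\min\{1,\rho\}\cdot\min\{1,\gamma\max\{1,\rho\}\}=\min\{1,\rho\gamma\}\ge q_i.$$

So step 4 is well defined, and stage $i$ contributes exactly $q_i/m^2$ to the success probability.

For $e\notin S$ the procedure stops in step 1. For $e\in S$ we have $p_1R'\le2\rho N/\ell_e\le2R\Lambda$. The expected number of rounds is then at most $3R+p_1(2R'+3R')\le13R\Lambda$. □

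We also need an observable bound on future changes. For $T\ge N$, put

$$\bar s(T)=\max\{N/T,\ s_y(N/T)\}\le\Lambda N/T.$$

Every stage $j$ with $T_j>T$ satisfies $s_j\le s_y(\beta_j)\le\bar s(T)$. Moreover, $\bar s(T)$ is known after round $T+1$. Indeed, an unfinished coin contributes less than $N/T$ to the scale. A finished coin that has not entered the chain contributes $y_e$. For the remaining coins, both $y_e$ and $\ell_e$ are known.

*Trials.* A trial starts a fresh sequence of rounds and picks a list position $a$ uniformly from $[m^2]$. It then performs three steps.

1. **Creation.** Let $q_i$ be the initial weight of entry $a$ divided by $B$ if that entry is appended at stage $i$, and $0$ otherwise. Run TEST$(N,q)$, and reject if it fails. On success, the entry and its stage $i$ are known.

2. **Tracking.** Let $\lambda(T)$ be the weight of the entry after all stages $j$ with $T_j\le T$. Start with $T=T_i$. While $\lambda(T)<m^2B\,\bar s(T)$, increase $T$ by one, advance to round $T+1$, and reject with probability $1-\lambda(T)/\lambda(T-1)$.

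3. **Final test.** Put $\lambda=\lambda(T)$, and let $\delta_j$ be the decrease of the weight at stage $j$. Set $q_j=m^2\delta_j/\lambda$ if $T_j>T$, and $q_j=0$ otherwise. Run TEST$(\lceil m^2BN/\lambda\rceil,q)$. Reject if it succeeds. Otherwise accept, and output the vertex of entry $a$.

**Lemma 5** *Given $t$ and $a$, a trial accepts with probability $\lambda_a^*/(m^2B)$, where $\lambda_a^*$ is the final weight of entry $a$, or zero if there is no such entry. It draws at most $(m+39)N\Lambda$ rounds in expectation.*

**Proof** Both tests meet the hypothesis of Lemma 4. For the first, Lemma 3 gives $q_i\le s_i\le1$. For the second, $q_j\le m^2Bs_j/\lambda$, and this is at most 1 for $T_j>T$ by the exit condition of the loop.

The trial passes step 1 with probability $\lambda(T_i)/(m^2B)$. In step 2 the survival probabilities telescope. So, up to the exit from the loop, the trial is alive at $T$ with probability $\lambda(T)/(m^2B)$. The loop ends, because $\bar s(T)\to0$ and a weight that drops to zero causes rejection. Step 3 is passed with probability $1-\sum_{j:T_j>T}\delta_j/\lambda=\lambda_a^*/\lambda$. This proves the first claim.

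Step 1 draws at most $13N\Lambda$ rounds in expectation.

In step 2, the move from $T$ to $T+1$ draws at most one round. It happens with probability at most $\lambda(T)/(m^2B)$, and only if $T<m^2BN\Lambda/\lambda(T)$. Each positive value of $\lambda(\cdot)$ therefore contributes at most $N\Lambda$ to the expectation, and there are at most $m$ such values.

Step 3 is reached with probability $\lambda/(m^2B)$, where $\lambda\le B$ is determined by $t$ and $a$. It then draws at most $26m^2BN\Lambda/\lambda$ rounds in expectation, which contributes $26N\Lambda$. □

### 4.4 Rounding guarantees

**Theorem 3** *Let $P\subseteq[0,1]^n$ be a slice and let $\kappa\ge\kappa(P)$ be an integer. Then $P$ has a lossless scheme of cost at most $2K^{17}=O(n^{68}\kappa^{34})$. Given $\kappa$ and rational equations for $P$, the scheme runs in expected time polynomial in $\kappa$ and the input length, uniformly over $z\in P$.*

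**Proof** Run independent trials until one accepts. Let $Y$ be the output of one trial in slack coordinates, with $Y=0$ on rejection. Lemmas 3 and 5 give $\mathbb E[Y\mid t]=u(y)/(m^4B)$. By Theorem 2,

$$\mathbb E[Y]=\frac{z}{m^4B}.$$

Applying $\chi$ shows that a trial accepts with probability exactly $1/(m^4B)$. The accepted vertex therefore has mean $z$.

It remains to bound $\mathbb E[\Lambda]$. Write $z$ as a nonnegative combination of at most $m$ vertices, and fix $e\in S$. One of these vertices, say $v$, has $v_e>0$ and coefficient at least $z_e/m$. Hence $z_f\ge z_e/(m\kappa)$ throughout the support of $v$. By the definition of levels,

$$\frac{y_e}{\ell_e}\le1+\sum_{f\ne e:\ v_f>0}\frac{y_e\,t_f}{N}.$$

The variables $y_e$ and $t_f$ are independent, with $\mathbb E[y_e]=z_e$ and $\mathbb E[t_f]\le2N/z_f$. The right side thus has mean at most $2m^2\kappa$. Summing over $e$ gives $\mathbb E[\Lambda]\le2m^3\kappa$.

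By Lemma 5 and Wald's identity, the expected total number of rounds is at most

$$m^4B\cdot(m+39)N\cdot2m^3\kappa\le41m^8\kappa K^{15}\le K^{17}.$$

Each round uses two samples. The running time is treated in the appendix. □

Theorems 1 and 3 give the announced characterization.

**Corollary 1** *For a family of polytopes $P\subseteq[0,1]^n$, the following are equivalent:*

1. *they have schemes of finite ratio whose cost is polynomial in $n$;*
2. *they have lossless schemes whose cost is polynomial in $n$;*
3. *they are slices whose resolution is polynomial in $n$.*

## 5 Application to constrained selection

The resolution can often be bounded directly from the constraints.

**Corollary 2** *Let $P=\{x\in[0,1]^n:Ax=b\}$ be given by rational data. If $P$ is integral, it has a lossless scheme running in expected polynomial time. If $A$ and $b$ are integral and all minors of $A$ are at most a given integer $\Delta\ge1$ in absolute value, it has one running in expected time polynomial in $\Delta$ and the input length.*

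**Proof** In the first case $\kappa(P)=1$. In the second, Cramer's rule shows that the entries of each vertex have a common denominator at most $\Delta$, so $\kappa(P)\le\Delta$. □

This covers every totally unimodular system with integer right-hand side. Examples are exact quotas on two crossing classifications such as topic and source, exact quotas on overlapping time intervals, and assignments of items to ranking positions. In these cases the output is a 0–1 selection.

The samples need not come from an independent rounding.

**Corollary 3** *Let $P$ be an integral slice. Suppose that we can make independent calls to a procedure that returns random vectors in $[0,1]^n$ with unknown mean $z\in P$. Then an expected polynomial number of calls suffices to produce $x\in P\cap\{0,1\}^n$ with $\mathbb E[x]=z$.*

**Proof** For each $i$, make a fresh call and flip a coin whose bias is the $i$-th entry returned. These $n$ calls yield one sample of $z$. Apply Theorem 3. □

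Finally, guarantees of dependent rounding for minimum-similarity diversification carry over to our model, up to an arbitrarily small additive term.

**Corollary 4** *Let $P$ be an integral slice, $W\in[0,1]^{n\times n}$ and $\alpha\ge1$. Suppose that some procedure rounds each explicitly given $p\in P$ to a vertex $x$ with $\mathbb E[x]=p$ and $\mathbb E[x^TWx]\le\alpha\,p^TWp$. Then, for every $\epsilon>0$, there is a lossless scheme of cost $\mathrm{poly}(n,\alpha/\epsilon)$ such that, for all $c\in\mathbb R^n$ and $z\in P$,*

$$\mathbb E[x^TWx+c^Tx]\le\alpha\,z^TWz+c^Tz+\epsilon.$$

**Proof** Let $p$ be the average of $M=\lceil\alpha n^2/\epsilon\rceil$ independent outputs of Theorem 3. Then $p\in P$, $\mathbb E[p]=z$, and $\mathbb E[p^TWp]\le z^TWz+n^2/M$. Apply the given procedure to $p$. □

## 6 Conclusions

We have characterized the polytopes for which polynomially many independent roundings suffice to produce a feasible solution with exactly the right marginals. They are the slices of polynomial resolution. Settling for a finite ratio on nonnegative affine costs does not enlarge the class.

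We made no attempt to optimize the exponents, and the scheme is not practical as stated. It remains open whether the cost can be made linear in $\kappa(P)$, and what the best exponent of $n$ is for totally unimodular systems.

## Appendix

**Proof of Theorem 1** If $z$ lies in a face of $P$, a scheme of finite ratio outputs a point of that face almost surely. To see this, apply the definition to a nonnegative affine function that vanishes exactly on the face.

Fix a facet $F$, a vertex $v\notin F$, and a point $z'$ in the relative interior of $F$. Call a sample *revealing* if some literal that vanishes on $F$ equals 1 on it. A literal vanishes at $z'$ only if it vanishes on $F$. So every finite sequence of non-revealing samples has positive probability under $z'$. On such a sequence, the scheme therefore has probability zero of halting with an output outside $F$.

On input $z=v$, the output is $v$ almost surely, so the scheme must wait for a revealing sample. At most $n$ literals vanish on $F$, and each is at most $\sigma_F(v)$ at $v$. A sample is thus revealing with probability at most $n\sigma_F(v)$. Since the scheme halts, $\sigma_F(v)>0$, and it reads at least $1/(n\sigma_F(v))$ samples in expectation. Maximize over $F$ and $v$. □

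We return to slack coordinates. For each coordinate choose a vertex that is positive there, and let $\omega\in\mathcal C$ be $\kappa$ times the sum of these $m$ vertices. Then $1\le\omega_e\le m\kappa$ for all $e$. We shall use the following observation twice.

($*$) *Let $H$ be closed, $\delta\ge0$, and $p\in L$ with $p_e\ge-\delta$ outside $H$. Then some $x\in\mathcal C$ agrees with $p+\delta\omega$ outside $H$.*

Indeed, it suffices to add to $p+\delta\omega$ a large multiple of a vector of $\mathcal C$ with support $H$.

**Lemma 6** *For every closed $H\ne[m]$ there is a matrix $G_H$, with zero columns in $H$ and spectral norm at most $2m^{5/2}\kappa^2$, such that $G_Hp-p\in L_H$ for all $p\in L$.*

**Proof** Let $p\in L$ and $\delta=\max_{e\notin H}|p_e|$. Take $x$ from ($*$). Outside $H$, its entries are at most $2m\kappa\delta$. Decompose $x$ into vertices and delete those supported in $H$, leaving $x'$. Each remaining vertex has an entry at least $1/\kappa$ outside $H$. Their total weight is therefore at most $2m^2\kappa^2\delta$.

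So $x'-\delta\omega\in L$ agrees with $p$ outside $H$ and has Euclidean norm at most $2m^{5/2}\kappa^2\delta$. Hence the pseudoinverse of the restriction map $L\to\mathbb R^{[m]\setminus H}$ has norm at most $2m^{5/2}\kappa^2$. Let $G_H$ apply this pseudoinverse to the coordinates outside $H$. □

### Proof of Lemma 1

Set $\Phi_0=0$. Let $g\ne0$, and write $s=s_g$.

*Construction.* Let $O_i$ be the orthogonal projection onto $L_{H_i}$, for the chain (1). Define

$$\Pi=\sum_{i=1}^{\nu}(O_i-O_{i-1})\,G_{H_{i-1}},\qquad D=I-\Pi.$$

The range of $\Pi$ lies in $L_S$. Since $O_i-O_{i-1}$ annihilates $L_{H_{i-1}}$, Lemma 6 gives $\Pi p=O_\nu p$ for $p\in L$. Thus $\Pi$ fixes $L_S$ and $D$ annihilates it. The spectral norm of $\Pi$ is at most $2m^{7/2}\kappa^2$, so $\Pi$ and $D$ have absolute row sums at most $2m^4\kappa^2+1\le K$.

The $i$-th summand of $\Pi$ can have a nonzero entry $(h,e)$ only if $h\in H_i$ and $e\notin H_{i-1}$. This has two consequences.

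- (T1) We have $\Pi_{he}=D_{he}=0$ unless $\ell_e\le\ell_h$.
- (T2) Column $e$ of $\Pi$ and of $D$ depends only on the sets $H_i$ with $\beta_i\ge\ell_e$.

For $h\in S$, put $M_h=\max\{g_e:\ell_e\le\ell_h\}$. By (T1) and the definition of the scale,

$$\sum_e|\Pi_{he}|g_e\le KM_h,\qquad\sum_e|D_{he}|g_e\le KM_h,\qquad M_h\min\{1,\beta/\ell_h\}\le s(\beta)\quad(\beta>0).\tag{6}$$

For $f\in S$, choose a vertex $v^f$ that is positive at $f$ and supported in $\{e:\ell_e\ge\ell_f\}$. Use a fixed rule that depends only on $f$ and this set. For $h\in S$ put

$$r^h=2\kappa\sum_{f\in S}\min\{1,\ell_f/\ell_h\}\,v^f.$$

If $v^{f'}$ is positive at $f$, then $\ell_{f'}\le\ell_f$. Therefore

$$2\min\{1,\ell_f/\ell_h\}\le r^h_f\le2m\kappa\min\{1,\ell_f/\ell_h\}.\tag{7}$$

Let $\tilde g^h$ be $g$ with all entries smaller than $M_h/Q$ replaced by zero. Let $\varepsilon_h\in\{-1,1\}$ be the sign of $(D\tilde g^h)_h$, taking $1$ at zero. Finally, define

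$$\Phi_gx=\Pi x+\sum_{h\in S}\varepsilon_h\,(Dx)_h\,r^h.$$

The second term vanishes on $L_S$. At $x=g$, it adds a vector of the cone roughly in proportion to each inconsistency $|(Dg)_h|$.

*Parts (a) and (b).* The range and fixed vectors of $\Phi_g$ are as claimed. Its absolute row sums are at most $K+2m^2\kappa K\le K^2$. By (6) and (7), for $f\in S$,

$$M_f\le s(\ell_f),\qquad\sum_{h\in S}M_h\,r^h_f\le2m^2\kappa\,s(\ell_f).\tag{8}$$

Hence $\sum_e|(\Phi_g)_{fe}|g_e\le K(1+2m^2\kappa)s(\ell_f)\le K^2s(\ell_f)$.

*Part (c).* Put $d=Dg$, which vanishes outside $S$. We have $|d_h-(D\tilde g^h)_h|\le KM_h/Q$, so $\varepsilon_hd_h\ge|d_h|-2KM_h/Q$. For $f\in S$, define

$$A_f=g_f+\sum_{h\in S}|d_h|\min\{1,\ell_f/\ell_h\}.$$

The factor 2 in the lower bound of (7) absorbs the term $-d_f$ below. With (8) we obtain

$$(\Phi_gg)_f=g_f-d_f+\sum_{h\in S}\varepsilon_hd_hr^h_f\ \ge\ A_f-\frac{K^2}{Q}s(\ell_f).\tag{9}$$

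We claim that $s(\ell_f)\le KA_f$. Fix $e\in S$ and put

$$H=\{h:\ell_h>\ell_e\},\qquad J=\{h:g_h\le\ell_e\},\qquad\delta=\max_{h\in S\setminus H}|d_h|.$$

The set $H$ is closed and is disjoint from $J\cup\{e\}$. By the definition of $\ell_e$, every vertex that is positive at $e$ is positive somewhere in $J$. Hence $x_e\le\kappa\sum_{h\in J}x_h$ for every vertex $x$, and so for every $x\in\mathcal C$.

Apply this to the vector $x$ that ($*$) provides for $p=\Pi g=g-d$. It satisfies $x_e\ge g_e$, and $x_h\le\ell_e+2m\kappa\delta$ on $J$. Therefore

$$g_e\le m\kappa(\ell_e+2m\kappa\delta)\le K(\ell_e+\delta).$$

Let $h\in S\setminus H$ attain $\delta$. Since $\ell_h\le\ell_e$ and $\ell_f\le g_f$,

$$g_e\min\{1,\ell_f/\ell_e\}\le K\big(\ell_f+|d_h|\min\{1,\ell_f/\ell_h\}\big)\le KA_f.$$

Maximizing over $e$ proves the claim.

By (b), replacing the argument $g$ by $y$ changes the left side of (9) by at most $K^2s(\ell_f)/Q$. Thus

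$$(\Phi_gy)_f\ge\Big(\frac1K-\frac{2K^2}{Q}\Big)s(\ell_f)=\frac{s(\ell_f)}{2K}.$$

*Part (d).* Now let $H$ and $\beta$ be as in (d), and use primes for the objects built from $g^H$. Call a coordinate *high* if $\ell_e>\beta$, and *low* otherwise. The closed sets $H_i$ with $\beta_i>\beta$ lie in $H$, and $g^H\le g$. So high coordinates keep their levels in $g^H$, and low coordinates remain low.

Low coordinates have $g_e\le s(\beta)$. By (a), their columns contribute at most $2K^2s(\beta)$ to the sum in (d).

By (T2), the high columns of $\Pi$ and $D$ equal those of $\Pi'$ and $D'$. By (T1), these columns vanish in low rows. Using (6), the high columns therefore contribute at most

$$\sum_{h\text{ high}}KM_h\,\big|\varepsilon_hr^h_f-\varepsilon'_h(r')^h_f\big|.\tag{10}$$

If $M_h\le Qs(\beta)$, then by (7) the $h$-th term is at most $4m\kappa KQs(\beta)$.

Suppose instead that $M_h>Qs(\beta)$. All low entries are then smaller than $M_h/Q$. Hence $M'_h=M_h$, and the two truncated vectors coincide and are supported on high coordinates. It follows that $\varepsilon'_h=\varepsilon_h$. The sums defining $r^h$ and $(r')^h$ differ only in their low terms, so $|r^h_f-(r')^h_f|\le2m\kappa\beta/\ell_h$. By (6), the $h$-th term of (10) is at most $2m\kappa Ks(\beta)$.

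Altogether, the sum in (d) is at most $(2K^2+16m^2\kappa K^4)s(\beta)\le K^5s(\beta)$. □

### Implementation

The facets, their literals and the space $L$ can be found by linear programming and linear algebra. The same holds for the largest closed subset of a given set, the vertices $v^f$, and the decompositions in Lemma 3. The matrices $O_i$ and $G_H$ are rational and computable in polynomial time. Each integral in (2) is a sum over at most $m+1$ intervals with rational endpoints.

Consider a trial that draws $T$ rounds. It evaluates $u$ at most $m$ times. At each stage, the common denominator of the list weights is multiplied only by denominators of $u_i$ and of vertices, and by one determinant formed from vertices. All numbers therefore have length polynomial in the input length, $\log\kappa$ and $\log T$. All auxiliary probabilities are rational and can be simulated exactly from fair bits in expected polynomial time.

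Between two rounds in which coins finish, $\lambda(\cdot)$ is constant, and $\bar s(\cdot)$ is the maximum of a constant and a multiple of the reciprocal of its argument. The exit time of the tracking loop can thus be computed once for each of these at most $m+1$ periods. Apart from polynomially many such computations, a round only updates binary counters, at constant amortized cost per counter.

Any fixed power of $\log T$ is $O(T)$. The expected time of a trial is therefore at most a polynomial in $\kappa$ and the input length, multiplied by $\mathbb E[T]$. This completes the proof of Theorem 3.
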